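# The Optimal Number of Function Values per Node in Derivative-Free Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $m$ nodes that minimizes an average of convex $M$-Lipschitz functions over a set of diameter $D$ in $\mathbb R^n$. Every node holds $s$ functions and sees only their values. For accuracy $\varepsilon$ put $\kappa=MD/\varepsilon$. Beznosikov, Gorbunov and Gasnikov gave a method with $O(\sqrt\chi\,\kappa)$ communication rounds, where $\chi$ is the condition number of the network, and about $n\kappa^2$ oracle calls per node. They raised the question of the optimal number of calls under this communication budget. We prove that for $m\le\kappa^2$ the answer is, up to logarithmic factors,
$$n\cdot\min\Big\{\frac{\kappa^2}{m},\ \ s+\frac{\sqrt n\,\kappa}{m},\ \ s+n\Big\}.$$
The upper bound uses $\tilde O(\sqrt\chi\,\kappa)$ rounds, and the lower bound holds with unlimited communication. The middle term is linear in $1/\varepsilon$ although no function is smooth. It comes from a variance reduction technique that needs only convexity and Lipschitz continuity.

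## 1. Introduction

The subject of this paper is the problem
$$\min_{x\in X} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1s\sum_{j=1}^s f_{ij}(x).\tag{1}$$
Here $X\subset\mathbb R^n$ is a known convex body of diameter at most $D$, and the components $f_{ij}:\mathbb R^n\to\mathbb R$ are convex and $M$-Lipschitz. Node $i$ of a connected network can evaluate $f_{i1},\dots,f_{is}$, but it cannot differentiate them. The case $s=1$ is one black box per node, and larger $s$ describes a local data set. We count communication rounds and the oracle calls of the busiest node. Throughout, $\kappa=MD/\varepsilon\ge2$.

The benchmark for communication is $\sqrt\chi\,\kappa$ rounds. This is the optimal number for first-order black-box procedures in high dimension (Scaman et al., 2018). The method zoSA of Beznosikov et al. (2019) meets it with $O(\sqrt\chi\kappa+n\kappa^2)$ function values per node. Its authors conjectured that, for their stochastic oracle, this count is optimal up to logarithms among methods with that many rounds.

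Two other approaches are known. Randomized smoothing with mini-batches (Gasnikov et al., 2022) divides $O(n\kappa^2)$ calls among the nodes, but needs $n^{1/4}\kappa$ global aggregations. Localization methods (Protasov, 1996; Lee et al., 2018) evaluate $f$ at $\tilde O(n^2)$ points. Thus the best per-node bound we know of, even with unlimited communication, is $\tilde O(\min\{n\kappa^2/m,\ sn^2\})$. For a single function this bound is tight (Zhang et al., 2026; see Kerger, 2026, for deterministic methods).

### 1.1 Our contributions

Let
$$Q^\star=n\cdot\min\Big\{\frac{\kappa^2}{m},\ s+\frac{\sqrt n\,\kappa}{m},\ s+n\Big\}.\tag{2}$$
We solve (1) with $\tilde O(\sqrt\chi\,\kappa)$ rounds and $\tilde O(n+Q^\star)$ calls at every node (Theorem 1). We also show that $\tilde\Omega(Q^\star)$ calls are necessary, whatever the number of rounds (Theorem 2). The bounds match whenever $m\le\kappa^2$.

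For example, take $s=1$ and $m=\kappa=n$. Then zoSA makes $n^3$ calls per node, the other two approaches make $n^2$, and the optimal number is $n^{3/2}$.

The main new ingredient is variance reduction for non-smooth functions (Lemmas 2 and 3). We penalize every sampled correction by its own absolute value, and this penalty absorbs all of the sampling noise. The second is a sliding procedure that needs only $\tilde O(n)$ cutting planes over all rounds together (Lemma 4).

We build on the following earlier ideas.

* The smoothing in Lemma 1 is the local entropy of Chaudhari et al. (2018). The possibility of sampling from it with few function values is due to Gopi et al. (2022), who use the sampler of Lee et al. (2021). The finite-difference argument follows Lee et al. (2018). The first term of (2) is a fairly direct combination of these tools with the accelerated method of Lan (2012). Asi et al. (2021) use Moreau envelopes in a related way.
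* Stored linearizations come from SVRG (Johnson and Zhang, 2013). Lemma 2 is related to the surrogate losses of van Erven and Koolen (2016), the density updates of Paes Leme et al. (2022), and small-loss regret bounds for convex losses (Sakaue, 2026).
* Lemma 4 follows the sliding pattern of Lan (2016) and Lan et al. (2020). It uses separate epigraph variables for separate terms, as Dong et al. (2022) do.
* Theorem 2 combines a reduction to Zhang et al. (2026) with a Gaussian argument in the style of Duchi et al. (2015).

## 2. Notation and Definitions

The norm $\|\cdot\|$ is Euclidean, $x^*$ is a minimizer of (1), $f^*=f(x^*)$, and $x^0\in X$ is a fixed starting point. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega$ hide powers of $\ln(nm\kappa)$. We write $\xi=(i,j)$ for the index of a component. An *$\varepsilon$-solution* is a random point $\hat x\in X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$.

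**Definition 1 (oracle).** In one call, node $i$ chooses $j$ and $x\in\mathbb R^n$ and receives $\tilde f_{ij}(x)$. Here $\tilde f_{ij}$ is a fixed measurable function with $|\tilde f_{ij}-f_{ij}|\le\Delta$.

**Definition 2 (communication).** In one round every node may send a message to each neighbor. An *exchange* is a broadcast from the root of a breadth-first spanning tree, followed by the collection of the replies.

An exchange takes $O(d_G)$ rounds, where $d_G$ is the diameter of the graph. Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of the graph Laplacian. Then $d_G=O(\sqrt\chi\ln(2m))$ (Chung et al., 1994). We do not charge for arithmetic or for the length of messages.

**Definition 3 ($\alpha$-log-concavity).** A probability density $q$ on $X$ is *$\alpha$-log-concave* if $-\ln q$ is $\alpha$-strongly convex. We denote its mean by $z_q$ and integration against it by $\mathbb E_q$.

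## 3. Main Result

### 3.1 Convex Case

In the lemmas and algorithms we rescale so that $M=D=1$ and $\varepsilon=1/\kappa$. All proofs are in the appendix.

The first lemma turns about $n$ function values into a random affine function. This function is nearly a minorant of the component, and its mean is nearly a tangent of a smooth approximation. The smoothness constant does not depend on $n$.

**Lemma 1.** *Let $0<r\le1/4$ and $\Delta\le c(r/n)^3$. Every component $f_\xi$ has a convex approximation $F_\xi$ with $(1/r)$-Lipschitz gradient and $|F_\xi-f_\xi|\le r$. For $y\in X$, a randomized procedure $\mathtt{Tangent}_r(\xi,y)$ makes $O(n\ln^3(n/r))$ calls and returns an affine function $l$ such that*
$$\|\nabla l\|\le1,\qquad |l(y)-f_\xi(y)|\le r,\tag{3}$$
$$\mathbb E\max_{u\in X}\,(l(u)-f_\xi(u))_+\le6r,\tag{4}$$
$$|\mathbb E\,l(u)-F_\xi(y)-\langle\nabla F_\xi(y),u-y\rangle|\le3r\quad\text{for all }u\in X.\tag{5}$$

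Our first method keeps a density on $X$ and multiplies it by exponentials of sampled functions. Suppose that the density is $\alpha$-log-concave and a random affine function $h$ enters with weight $\gamma$. Its noise costs about $\gamma^2\mathrm{Var}_q h$, which is $O(\gamma^2\alpha^{-1/2}\,\mathbb E_q|h|)$. A penalty proportional to $\gamma|h|$ therefore pays for the noise as long as $\gamma$ is at most of order $\sqrt\alpha$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $q$ is $\alpha$-log-concave, $0<\gamma\le c_0\sqrt\alpha$, and $h,h'$ are affine with gradients of norm at most $2$, then*
$$\ln\mathbb E_q\exp\!\big(-\gamma(h-h'+|h|/3)\big)\le-\gamma\,(h-h')(z_q)+\frac\gamma6\big(\mathbb E_q|h'|-\mathbb E_q|h|\big).\tag{6}$$

If $h$ is random and $h'$ is its mean, the right-hand side has non-positive expectation. We apply this to the difference between a fresh tangent and a stored one, which we call an *anchor*.

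---
**Algorithm 1.** One phase of the Penalized Centroid Method (PCM)

**Input:** $r\in(0,1/4]$, $\delta\in\{0,1/3\}$, a batch size $B$, and affine anchors $b=(b_\xi)$ with $\|\nabla b_\xi\|\le1$ and average $\bar b$.

Set $\alpha=2n\ln(1/r)$, $N=\lceil3/r\rceil$, $a_k=\alpha rk/4$, $A_k=a_1+\dots+a_k$ and $A_0=0$. Let $p_0\propto e^{-\alpha\|u-x^0\|^2/2}$ on $X$ and $x_0=z_0=z_{p_0}$.

**For** $k=1,\dots,N$:

1. Set $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$.
2. Independently for $t=1,\dots,B$, draw a uniform index $\xi_t$ and set $h_t=\mathtt{Tangent}_r(\xi_t,y_k)-b_{\xi_t}$.
3. Set $\phi_k=\bar b+\frac1B\sum_{t}(h_t+\delta|h_t|)$ and $p_k\propto p_{k-1}e^{-a_k\phi_k}$.
4. Set $z_k=z_{p_k}$ and $x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k$.

**Output:** $x_N$. If another phase follows, draw $k$ with probability $a_k/A_N$ and also output the anchors $b^+_\xi=\mathtt{Tangent}_r(\xi,y_k)$ for all $\xi$.

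---

We measure anchors by their error at the solution,
$$\mathcal E(b)=\frac1{ms}\sum_\xi|f_\xi(x^*)-b_\xi(x^*)|.$$
The gradient of an anchor need not approach any fixed vector. The quantity that contracts is $\mathcal E(b)$.

**Lemma 3.** *Let $\Delta$ be as in Lemma 1. Suppose that either*

*(a) $\delta=0$, $b=0$ and $B=\lceil1/r\rceil$, or*

*(b) $\delta=1/3$ and $B=\lceil2\sqrt\alpha/c_0\rceil$.*

*Then*
$$\mathbb Ef(x_N)-f^*+(1-\delta)\,\mathbb E\,\mathcal E(b^+)\le\delta\,\mathcal E(b)+22r.\tag{7}$$

Cases (a) and (b) give the first two terms of (2). For the third, each node must answer a sequence of proximal-type requests at about the cost of one run of a cutting-plane method.

Let $\varphi=\sum_{g=1}^\Gamma\lambda_g\varphi_g$ be a convex combination with $\Gamma\le n$, where each $\varphi_g$ is the average of a group of components. We use two operations.

* A *test* at $x$ computes the noisy values $\tilde\varphi_g(x)$ for all $g$.
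* A *cut* at $(g,x)$ computes the average $l$ of $\mathtt{Tangent}_r(\xi,x)$ over group $g$.

For a tolerance $\zeta$, a cut is *valid* if $l\le\varphi_g+\zeta$ on $X$. After one test we subtract $\tilde\varphi_g(x^0)$ from the components of group $g$, so that $|\varphi_g|\le2$ on $X$.

---
**Algorithm 2.** Cutting-Plane Sliding (CPS)

**Input:** $\zeta\in(0,1/4]$, $\rho\in\{0,1\}$, and requests $v_1,\dots,v_N\in\mathbb R^n$ that arrive one at a time.

Set $\mathcal B=X\times[-2,2]^\Gamma$, $G=8N$, $\theta=\zeta/(2G)$, $\Lambda=(n+\Gamma)\ln(1/\theta)$, $\eta=\eta_1=\zeta/G^2$ and $K=\lceil\Lambda/(\eta_1\zeta)\rceil$. Start with the weight function $\omega\equiv1$ on $\mathcal B$.

A *step* for request $v_k$ makes no oracle calls. It computes the centroid $w_t=(x_t,\tau_t)$ of $\omega$ and multiplies $\omega$ by $e^{\eta(c_t(w_t)-c_t)}$, where
$$c_t(x,\tau)=\langle\lambda,\tau\rangle+\rho\langle x_t-v_k,x\rangle.$$
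A run of steps *passes* if the average $(\bar x,\bar\tau)$ of its points satisfies $\tilde\varphi_g(\bar x)\le\bar\tau_g+4\zeta$ for all $g$. The empty run passes.

**For** each request $v_k$, repeat the following until $K$ steps are committed for it.

1. Perform all remaining steps tentatively. If this run passes, commit it and leave the loop.
2. Otherwise find by bisection a $t$ such that the first $t-1$ tentative steps pass and the first $t$ fail, say for group $g$. Commit the first $t-1$ steps and undo the others.
3. Make a cut $l$ at $(g,x_t)$. Set $\omega$ to zero outside $\{(x,\tau):l(x)-\tau_g\le2\zeta\}$.
4. After every $\lceil9\Lambda\rceil$ cuts, counted across requests, start a new *epoch*: reset $\omega\equiv1$ and halve $\eta$.

**Answer** with the average $z_k$ of the $K$ committed points $x_t$.

If $\omega$ has zero mass, or more than $\log_2(18N^2/\zeta)$ epochs are completed, give up and answer $x^0$ from then on.

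---

**Lemma 4.** *Assume that $r\le\zeta$, $\Delta\le\min\{c(r/n)^3,\zeta/(2K)\}$, and $\|v_k-x\|\le4N$ for all $k$ and $x\in X$. CPS makes at most $P=O(n\ln^2(N/\zeta))$ cuts and $O(N+P\ln K)$ tests. If all cuts are valid, then for every $u\in X$*
$$\sum_{k=1}^N\big[\varphi(z_k)-\varphi(u)+\rho\langle z_k-v_k,z_k-u\rangle\big]\le7N\zeta.\tag{8}$$

Running these two algorithms on the network gives the main result.

**Theorem 1.** *If $\Delta\le\varepsilon(nm\kappa)^{-C}$, a randomized decentralized method finds an $\varepsilon$-solution of (1). On every run it uses $\tilde O(d_G\kappa)=\tilde O(\sqrt\chi\,\kappa)$ rounds, and every node makes $\tilde O(n+Q^\star)$ oracle calls.*

**Theorem 2.** *Let $n,\kappa\ge C$, let $X$ be a ball of diameter $D$, and let $\Delta=0$. Suppose that a randomized method finds an $\varepsilon$-solution of every instance of (1) with at most $Q$ calls per node and any amount of communication. Then $Q\ge c\,Q^\star/\ln(n\kappa)$.*

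If $m\le\kappa^2$, then $Q^\star\ge n$ and the theorems match. In particular, the communication budget costs at most a logarithmic factor in oracle calls. For $s=1$ and $m\le\kappa^2$ there are three regimes.

| Accuracy | Optimal calls per node, up to logarithms |
|---|---|
| $\kappa\le\sqrt n$ | $n\kappa^2/m$ |
| $\sqrt n\le\kappa\le m\sqrt n$ | $n+n^{3/2}\kappa/m$ |
| $m\sqrt n\le\kappa$ | $n^2$ |

For a single function the middle range collapses to a point.

### 3.2 Strongly Convex Case

Restarts carry both bounds over to strongly convex problems.

**Corollary 1.** *If $f$ is $\mu$-strongly convex on $X$, Theorem 1 holds with $\kappa$ replaced by $\kappa_\mu=M/\sqrt{\mu\varepsilon}\ge2$. With the same replacement, Theorem 2 holds for $\mu$-strongly convex instances on a ball of radius $\sqrt{\varepsilon/\mu}$.*

## 4. From Decentralized Optimization to Finite Sums with Subgradients

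Lemma 2 is also useful on one machine with a first-order oracle.

**Corollary 2.** *Let $f$ be an average of $S$ convex $M$-Lipschitz functions. Suppose that one call returns the value and a subgradient of one of them. Then $\tilde O(S+\sqrt n\,\kappa)$ calls suffice to find an $\varepsilon$-solution.*

Thus a polylogarithmic number of passes over the data gives accuracy $MD\sqrt n/S$, where the stochastic subgradient method gives about $MD/\sqrt S$. In high dimension, $\Omega(\min\{\kappa^2,S+\sqrt S\kappa\})$ calls are necessary even with proximal oracles (Woodworth and Srebro, 2016). For $n<S$, Corollary 2 replaces $\sqrt S$ by $\sqrt n$ and uses subgradients only.

## 5. Discussion

For problem (1) with $m\le\kappa^2$, Theorems 1 and 2 determine the quantity that Beznosikov et al. (2019) asked about. In this model the count $n\kappa^2$ is too large by a factor of at least $m$, up to logarithms.

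The model covers their oracle without the random parameter. It also covers sampled functions that are $M$-Lipschitz and can be evaluated repeatedly, because case (a) of Lemma 3 never uses that $s$ is finite. It does not cover samples that can be evaluated only twice, or Lipschitz constants that are bounded only in mean square. We make no claim about their conjecture in that generality.

Our methods also have costs that zoSA avoids. They compute means of explicit log-concave densities, they tolerate less noise, and in the middle regime a message may hold $\tilde O(\sqrt n)$ vectors. It is open whether one vector per message suffices. The range $m>\kappa^2$, where our bounds differ by the additive term $n$, is open as well.

# Appendix

## A. Basic Facts

**Variational inequality for entropy.** For densities $p,q$ and a bounded function $\nu$,
$$\mathrm{KL}(p\|q)+\mathbb E_p\nu\ge-\ln\mathbb E_qe^{-\nu}.\tag{9}$$

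**Strong log-concavity.** An $\alpha$-log-concave density $q$ has covariance at most $I/\alpha$ (Brascamp and Lieb, 1976). Its exponential tilts are also $\alpha$-log-concave. Hence for affine $h$
$$\ln\mathbb E_qe^{h}\le h(z_q)+\frac{\|\nabla h\|^2}{2\alpha},\qquad\text{and, by (9),}\qquad\mathrm{KL}(p\|q)\ge\frac\alpha2\|z_p-z_q\|^2.\tag{10}$$

**Borell's lemma.** A real log-concave random variable $Y$ satisfies $(\mathbb E|Y|^p)^{1/p}\le Cp\,\mathbb E|Y|$ for $p\ge1$ (Brazitikos et al., 2014, Section 2.4).

**Grünbaum's inequality.** A half-space that contains the mean of a log-concave density has probability at least $1/e$ (Lovász and Vempala, 2007).

**Gaussian concentration.** If $\phi$ is $L$-Lipschitz and $Z$ is Gaussian with covariance at most $hI$, then $\ln\mathbb Ee^{t(\phi(Z)-\mathbb E\phi(Z))}\le t^2L^2h/2$ for all real $t$.

## B. Auxiliary Results

**Lemma 5** (Theorem 3 of Chen et al., 2022, for strongly log-concave targets). *Let $\pi$ be a density on $\mathbb R^n$ with $1$-strongly convex $-\ln\pi$, and let $h>0$. Consider the Markov chain that, from $w$, draws $v\sim\mathcal N(w,hI)$ and then draws the next state from the density proportional to $\pi(\cdot)e^{-\|\cdot-v\|^2/(2h)}$. Each step multiplies the KL divergence to $\pi$ by at most $(1+h)^{-2}$.*

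**Lemma 6** (Theorem 6 of Zhang et al., 2026). *Let $n\ge C$, $0<\epsilon\le c$ and $k=\min\{n,\epsilon^{-2}\}$. Suppose that a randomized algorithm queries exact values in the unit ball of $\mathbb R^n$. Suppose also that, for every convex $2$-Lipschitz function on the ball, it returns an $\epsilon$-optimal point with probability at least $1/2$. Then it needs at least $c\,nk/\ln k$ queries.*

## C. Missing Proofs from Section 3.1

### C.1 Proof of Lemma 1

In this proof we write $f,F$ for $f_\xi,F_\xi$.

*Smoothing.* Put $\sigma=r/\sqrt n$ and $\beta=n/r$, so that $\beta\sigma^2=r$. For standard Gaussian $Z$ define
$$F(y)=-\frac1\beta\ln\mathbb Ee^{-\beta f(y+\sigma Z)},\qquad\pi_y\propto e^{-U},\qquad U(x)=\beta f(x)+\frac{\|x-y\|^2}{2\sigma^2}.$$
The function $F$ is convex by Prékopa's theorem. Differentiation gives
$$\nabla F(y)=\mathbb E_{\pi_y}\nabla f,\qquad\nabla^2F(y)=\frac Ir-\frac{\mathrm{Cov}(\pi_y)}{\beta\sigma^4}\preceq\frac Ir.$$
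Jensen's inequality gives $F\le f+r$. Replacing $f$ by a tangent at $y$ gives $F(y)\ge f(y)-r/2$.

Let $R^2=\mathbb E_{\pi_y}\|x-y\|^2$. Integration by parts yields $n=\mathbb E_{\pi_y}\langle\nabla U,x-y\rangle\ge R^2/\sigma^2-\beta R$. So $R^2\le r^2+rR$, and $R\le2r$.

*Sampling.* We sample from $\pi_y$ within total variation $r/6$. We give the details because we need a worst-case count and noisy values.

In the variable $w=(x-y)/\sigma$ the target is $\pi\propto e^{-\phi(w)-\|w\|^2/2}$, where $\phi(w)=\beta f(y+\sigma w)$ is convex and $\sqrt n$-Lipschitz. Put
$$L=C_1\ln(n/r),\qquad h=\frac1{4nL},\qquad T=\lceil L/h\rceil,\qquad J=\lceil e^4L\rceil.$$
Run $T$ steps of the chain of Lemma 5 from $\mathcal N(0,I)$. The initial divergence is $\ln\mathbb Ee^{-(\phi(Z)-\mathbb E\phi(Z))}\le n/2$, so the final divergence is at most $ne^{-L}/2$.

Each step needs a sample from $\pi^v\propto e^{-\phi}\nu$, where $\nu=\mathcal N\big(\frac v{1+h},\frac h{1+h}I\big)$. Draw $w_0,\dots,w_J$ independently from $\nu$. Accept $w_j$, $j\ge1$, with probability $\min\{1,e^{\phi(w_0)-\phi(w_j)-2}\}$. Return the first accepted point, or $w_0$ if there is none.

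Let $H=\{|\phi-\mathbb E_\nu\phi|\le1\}$. Gaussian concentration gives $\nu(H^c)\le2e^{-2L}$. By the Cauchy–Schwarz and Jensen inequalities, $\pi^v(H^c)\le e^{nh}\nu(H^c)^{1/2}\le2e^{-L}$.

Condition on all $w_j$ lying in $H$. The acceptance probabilities are then proportional to $e^{-\phi(w_j)}$ and at least $e^{-4}$. So some point is accepted with probability at least $1-e^{-L}$, and it has law $\pi^v(\cdot\mid H)$. Oracle noise changes each acceptance probability by at most $2\beta\Delta$.

Adding the errors of all steps and using Pinsker's inequality, we bound the total variation error by
$$\sqrt{ne^{-L}}+O\big(TJ(e^{-L}+\beta\Delta)\big).$$
The number of calls is $T(J+1)=O(nL^3)$. The error is at most $r/6$ if $C_1$ is large and the constant in the bound on $\Delta$ is small.

*Finite differences.* Let $x\sim\pi_y$ and $t=r^2/(9n^2)$. By convexity, $(f(x+te_k)-f(x))/t$ lies almost surely between $\partial_kf(x)$ and $\partial_kf(x+te_k)$. Since $|\partial_kf|\le1$,
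$$\mathbb E[\partial_kf(x+te_k)-\partial_kf(x)]\le t\int|\partial_k\pi_y|=t\,\mathbb E|\partial_kU|\le t\Big(\beta+\frac R{\sigma^2}\Big)\le\frac{3tn}r.$$
Compute the $n$ noisy difference quotients at the sampled point, and let $g$ be the projection of this vector onto the unit ball. Couple the sampled point with $x$ so that they differ with probability at most $r/6$. Then
$$\mathbb E\|g-\nabla f(x)\|\le\frac r3+\frac{3tn^2}r+\frac{2\sqrt n\Delta}t\le r.$$

Return $l(u)=\tilde f(y)+\langle g,u-y\rangle$. Property (3) is immediate. For $u\in X$, convexity gives
$$l(u)-f(u)\le\Delta+\|g-\nabla f(x)\|+2\|x-y\|,$$
which implies (4). Finally, $|\tilde f(y)-F(y)|\le2r$ and $\|\mathbb Eg-\nabla F(y)\|\le r$ imply (5). ∎

### C.2 Proof of Lemma 2

Let $\nu=h-h'+|h|/3$. Take independent $u,u'\sim q$ and put $Y=\nu(u)-\nu(u')$. By Jensen's inequality and the symmetry of $Y$,
$$\ln\mathbb E_qe^{-\gamma\nu}\le-\gamma\,\mathbb E_q\nu+\ln\mathbb E\cosh(\gamma Y).$$
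Let $\Sigma=\mathbb E|h(u)-h(u')|+\mathbb E|h'(u)-h'(u')|$. The covariance bound and the triangle inequality give, respectively,
$$\Sigma\le6/\sqrt\alpha,\qquad\Sigma\le2(\mathbb E_q|h|+\mathbb E_q|h'|).\tag{11}$$

We have $|Y|\le\frac43|h(u)-h(u')|+|h'(u)-h'(u')|$, and both differences are log-concave random variables. Borell's lemma and $p!\ge(p/e)^p$ give $\mathbb E|Y|^p/p!\le(C_2\Sigma)^p$ for an absolute constant $C_2$.

For small $c_0$, the first bound in (11) gives $C_2\gamma\Sigma\le1/2$. Summing the series of $\cosh$ and using both bounds in (11), we get
$$\ln\mathbb E\cosh(\gamma Y)\le2(C_2\gamma\Sigma)^2\le24C_2^2c_0\,\gamma\,(\mathbb E_q|h|+\mathbb E_q|h'|).$$
Choose $c_0$ so that also $24C_2^2c_0\le1/6$. Substituting $\mathbb E_q\nu=(h-h')(z_q)+\mathbb E_q|h|/3$ gives (6). ∎

### C.3 Proof of Lemma 3

The parameters satisfy $a_k\le\alpha$, $a_k^2/(2rA_k)\le\alpha/4$ and $A_N\ge\alpha/r$. Let $F$ be the average of the $F_\xi$, and let $T_k$ be its tangent at $y_k$. Since $x_k-y_k=(a_k/A_k)(z_k-z_{k-1})$, smoothness and convexity give
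$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+a_kT_k(z_k)+\frac\alpha4\|z_k-z_{k-1}\|^2.\tag{12}$$

Every $\phi_k$ is convex, so every $p_k$ is $\alpha$-log-concave. Define $\psi_k=-\ln\mathbb E_{p_0}\exp(-\sum_{j\le k}a_j\phi_j)$. Then $p_k/p_{k-1}=e^{\psi_k-\psi_{k-1}-a_k\phi_k}$, and therefore
$$\psi_k-\psi_{k-1}=\mathrm{KL}(p_k\|p_{k-1})+a_k\mathbb E_{p_k}\phi_k.\tag{13}$$

*The noise.* Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and let $\bar h=\mathbb E_kh_1$. Write
$$\phi_k=(\bar b+\bar h)+\nu_k,\qquad\nu_k=\frac1B\sum_t(h_t-\bar h+\delta|h_t|).$$
By (5), $\bar b+\bar h\ge T_k-3r$ on $X$. We claim that
$$\mathbb E_k\ln\mathbb E_{p_{k-1}}e^{-2a_k\nu_k}\le2ra_k.\tag{14}$$

In case (a), $\nu_k$ is affine with mean zero, and $\mathbb E_k\|\nabla\nu_k\|^2\le1/B$. By (10), the left side of (14) is at most $2a_k^2/(\alpha B)\le2ra_k$.

In case (b), put $\gamma=2a_k/B\le c_0\sqrt\alpha$. Define $q_0=p_{k-1}$ and $q_t\propto q_{t-1}e^{-\gamma(h_t-\bar h+|h_t|/3)}$. Then
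$$\ln\mathbb E_{p_{k-1}}e^{-2a_k\nu_k}=\sum_{t=1}^B\ln\mathbb E_{q_{t-1}}e^{-\gamma(h_t-\bar h+|h_t|/3)}.$$
Each $q_{t-1}$ is $\alpha$-log-concave and conditionally independent of $h_t$. Also $|\bar h|\le\mathbb E_k|h_t|$ pointwise. By Lemma 2, every summand has non-positive expectation. This proves (14).

*Lower bound on $\psi_N$.* Split the divergence in (13) into two halves. Apply (10) to one half, and apply (9) with $\nu=2a_k\nu_k$ to the other. With (14) this gives
$$\mathbb E_k[\psi_k-\psi_{k-1}]\ge\mathbb E_k\Big[a_kT_k(z_k)+\frac\alpha4\|z_k-z_{k-1}\|^2\Big]-4ra_k.$$
Sum over $k$, and use (12) and $F\ge f-r$:
$$A_N\,\mathbb Ef(x_N)\le\mathbb E\psi_N+5rA_N.\tag{15}$$

*Upper bound on $\psi_N$.* The set $x^*+r(X-x^*)$ has $p_0$-measure at least $r^ne^{-\alpha/2}=e^{-\alpha}$. Each $\phi_k$ is $4$-Lipschitz. Hence
$$\psi_N\le\sum_ka_k\phi_k(x^*)+4rA_N+\alpha\le\sum_ka_k\phi_k(x^*)+5rA_N.\tag{16}$$

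*The penalty at the solution.* Let $\xi$ be uniform, $l=\mathtt{Tangent}_r(\xi,y_k)$ and $d=f_\xi(x^*)-l(x^*)$. Put $\mathcal E_k=\mathbb E|d|$. By (4), $\mathbb Ed\ge\mathcal E_k-12r$. Moreover,
$$|l(x^*)-b_\xi(x^*)|\le|d|+|f_\xi(x^*)-b_\xi(x^*)|.$$
It follows that
$$\mathbb E\phi_k(x^*)\le f^*-(1-\delta)\mathcal E_k+\delta\,\mathcal E(b)+12r.\tag{17}$$
By construction, $\mathbb E\,\mathcal E(b^+)=\sum_ka_k\mathcal E_k/A_N$. Combining (15), (16) and (17) gives (7). ∎

### C.4 Proof of Lemma 4

The bound on cuts follows from the rule for giving up. Each request needs one successful test, and each cut needs $O(\ln K)$ further tests. From now on assume that all cuts are valid.

*Every cut removes the centroid.* Let $\bar x_t$ be the average of the first $t$ tentative points. By convexity, $\varphi_g(x_t)\ge t\varphi_g(\bar x_t)-(t-1)\varphi_g(\bar x_{t-1})$. For the pair $(t,g)$ found by bisection this gives
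$$\varphi_g(x_t)-\tau_{t,g}>t(4\zeta-\Delta)-(t-1)(4\zeta+\Delta)\ge3\zeta.$$
By (3), $l(x_t)-\tau_{t,g}>2\zeta$. The weight $\omega$ is log-concave, and after the undoing its centroid is $w_t$. By Grünbaum's inequality, the cut multiplies its mass by at most $1-1/e\le e^{-1/3}$.

*One epoch.* The oscillation of $c_t$ on $\mathcal B$ is at most $4+4N\le G$. By Hoeffding's lemma, a step multiplies the mass by at most $e^{\eta^2G^2/8}$.

Fix $u\in X$ and put $w_u=(u,\varphi_1(u),\dots,\varphi_\Gamma(u))\in\mathcal B$. The set $w_u+\theta(\mathcal B-w_u)$ has relative volume $e^{-\Lambda}$. On it, every cut satisfies $l(x)-\tau_g\le\zeta+5\theta\le2\zeta$. So this set is never removed, and the mass stays positive.

Consider an epoch with $T'$ committed steps and $P'$ cuts. Let $R=\sum_t(c_t(w_t)-c_t(w_u))$ be the sum over these steps. On the set above, $\omega\ge e^{\eta(R-\theta GT')}$. Comparing the lower and upper bounds on the mass gives
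$$R\le\frac{\Lambda-P'/3}\eta+T'\Big(\theta G+\frac{\eta G^2}8\Big)\le\frac{\Lambda-P'/3}\eta+\zeta T'.\tag{18}$$

*The number of epochs.* For a completed epoch, (18) gives
$$-GT'\le R\le-2\Lambda/\eta+\zeta T'.$$
In epoch number $j$ we have $\eta=2^{1-j}\eta_1$ and $T'\le NK$. If this epoch is completed, then $2^j\le(G+1)NK\eta_1/\Lambda\le18N^2/\zeta$. So the procedure never gives up.

*Summation.* Add (18) over all epochs. Only the last epoch can have a positive first term, and that term is at most $\Lambda/\eta$. If there is an earlier epoch, the preceding one had step size $2\eta$ and contributes at most $-\Lambda/\eta$. If there is none, the term is at most $\Lambda/\eta_1\le K\zeta$. In both cases the total is at most $2NK\zeta$.

The steps committed for request $k$ form a union of passing runs. By convexity, the average of their $\tau_{t,g}$ is at least $\varphi_g(z_k)-5\zeta$. The function $x\mapsto\langle x-v_k,x-u\rangle$ is also convex. Hence, over these steps,
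$$\frac1K\sum_t\big(c_t(w_t)-c_t(w_u)\big)\ge\varphi(z_k)-5\zeta-\varphi(u)+\rho\langle z_k-v_k,z_k-u\rangle.$$
Summing over $k$ gives (8). ∎

### C.5 Proof of Theorem 1

We give one method for each term of (2) and run the best of the three. Each uses $\tilde O(\kappa)$ exchanges. All tolerances below are inverse polynomial in $nm\kappa$, so the hypothesis on $\Delta$ implies those of the lemmas.

*The first two terms.* The root runs PCM with $r=\varepsilon/46$. Each node stores its own anchors and computes the tangents of its own components. An iteration takes one exchange, and so does a renewal of the anchors.

For the first term, run one phase in case (a). By (7) the expected error is at most $22r$. The number of sampled indices is $S=O(\kappa^2)$, and no anchors are computed.

For the second term, start from $b_\xi=\mathtt{Tangent}_r(\xi,x^0)$. By (3), $\mathcal E(b)\le3$. In case (b), inequality (7) implies
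$$\mathbb E\,\mathcal E(b^+)\le\mathcal E(b)/2+33r.$$
After $\lceil\log_2(1/r)\rceil$ phases, $\mathbb E\,\mathcal E(b)\le69r$. One more phase has expected error at most $45r$. The number of sampled indices is $S=\tilde O(\sqrt n\,\kappa)$. In addition, each node computes $\tilde O(s)$ anchors.

In both methods, the number of sampled indices at a given node is binomial with mean $S/m$. By the Chernoff bound, it exceeds $6S/m+\log_2(m/r)$ with probability at most $r/m$. Draw all indices in advance, and return $x^0$ if some node exceeds this threshold. This adds at most $r$ to the expected error, so the output is an $\varepsilon$-solution.

A tangent costs $\tilde O(n)$ calls. The per-node counts are therefore $\tilde O(n+n\kappa^2/m)$ and $\tilde O(ns+n^{3/2}\kappa/m)$.

*The third term.* Split $\{1,\dots,s\}$ into $\Gamma=\min\{s,n\}$ groups of size at most $\lceil s/n\rceil$. A test then costs a node $s$ calls, and a cut costs it $\tilde O(n+s)$ calls.

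Put $\zeta=\varepsilon/16$ and $r=\zeta^2/(6mP)$, with $P$ from Lemma 4. By (4) and Markov's inequality, each cut is invalid with conditional probability at most $6r/\zeta$. So all cuts in the network are valid with probability at least $1-\zeta$. The complementary event adds at most $\zeta$ to the expected error. Assume below that all cuts are valid.

If $\kappa>n$, the root runs CPS with $\varphi=f$, $N=1$, $\rho=0$ and $v_1=x^0$. Its $g$-th group is the union of the $g$-th groups of all nodes. There are $\tilde O(n)\le\tilde O(\kappa)$ tests and cuts, and each takes one exchange. By (8), the error of $z_1$ is at most $7\zeta$.

If $\kappa\le n$, node $i$ runs its own copy of CPS with $\varphi=f_i$, $N=\lceil\kappa\rceil$ and $\rho=1$. We use bold letters for vectors in $(\mathbb R^n)^m$, with the norm $\|\mathbf v\|^2=\frac1m\sum_i\|v_i\|^2$. Let $\Pi$ replace every block by the average of the blocks. The requests follow the Peaceman–Rachford recursion (Lions and Mercier, 1979)
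$$\mathbf v_1=(x^0,\dots,x^0),\qquad\mathbf v_{k+1}=(2\Pi-I)(2\mathbf z_k-\mathbf v_k),$$
which takes one exchange per request. Equivalently,
$$\Pi\mathbf v_{k+1}=2\Pi\mathbf z_k-\Pi\mathbf v_k,\qquad(I-\Pi)\mathbf v_{k+1}=(I-\Pi)(\mathbf v_k-2\mathbf z_k).\tag{19}$$
By induction, each block of $\Pi\mathbf v_k$ is within $2(k-1)$ of $x^0$, and each block of $(I-\Pi)\mathbf v_k$ has norm at most $2(k-1)$. So the requests satisfy the hypothesis of Lemma 4.

The map $2\Pi-I$ is an isometry that fixes $\mathbf x^*=(x^*,\dots,x^*)$. Hence
$$4\langle\mathbf z_k-\mathbf v_k,\mathbf z_k-\mathbf x^*\rangle=\|\mathbf v_{k+1}-\mathbf x^*\|^2-\|\mathbf v_k-\mathbf x^*\|^2.$$
Let $\hat{\mathbf z}=\frac1N\sum_k\mathbf z_k$ and $R=\|\mathbf v_{N+1}-\mathbf x^*\|$. Averaging (8) over the nodes and using convexity gives
$$\frac1m\sum_if_i(\hat z_i)-f^*\le7\zeta+\frac{1-R^2}{4N}.$$
By (19), $\|(I-\Pi)\hat{\mathbf z}\|=\|(I-\Pi)\mathbf v_{N+1}\|/(2N)\le R/(2N)$. So the point $\hat x=\frac1m\sum_i\hat z_i$ satisfies
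$$f(\hat x)-f^*\le7\zeta+\frac{1+2R-R^2}{4N}\le7\zeta+\frac\varepsilon2.$$

In both cases the expected error is at most $\varepsilon$. Each node takes part in $\tilde O(n)$ tests and cuts, so it makes $\tilde O(n(n+s))$ calls. ∎

### C.6 Proof of Theorem 2

Since $\min\{a,s+b\}\le\min\{a,b\}+\min\{a,s\}$, it suffices to prove
$$Q\ge\frac{cn}{\ln n}\min\Big\{\frac{\kappa^2}m,\frac{\sqrt n\kappa}m,n\Big\}\qquad\text{and}\qquad Q\ge\frac{cn}{\ln\kappa}\min\Big\{\frac{\kappa^2}m,s\Big\}.\tag{20}$$
By scaling, we may take $X$ to be the unit ball and choose $M$ freely, with $\varepsilon=2M/\kappa$.

*The first bound.* Take $M=10$. Let $\varphi$ be convex and $2$-Lipschitz on $X$. After one query we may assume $\varphi(0)=0$.

On $\{t\ge\max(1,\|x\|)\}$, the perspective $t\varphi(x/t)$ is convex, $2$-Lipschitz in $x$ and $4$-Lipschitz in $t$. So $t\varphi(x/t)+4(t-1)$ is minimized over $t$ at $t=\max\{1,\|x\|\}$. The minimum $\bar\varphi(x)$ is a convex $10$-Lipschitz extension of $\varphi$ to $\mathbb R^n$. Each of its values costs one query in $X$.

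Let $j=\min\{m,\lceil m\sqrt n/\kappa\rceil\}$. Set all components of $j$ nodes equal to $\bar\varphi$, and all other components to zero. Then $f=(j/m)\varphi$ on $X$, and the method can be simulated with $jQ+1$ queries to $\varphi$. By Markov's inequality, with probability at least $1/2$ its error for $\varphi$ is at most
$$\frac{40m}{j\kappa}\le\frac{40}{\min\{\kappa,\sqrt n\}}.$$
Lemma 6 gives $jQ+1\ge cn\min\{\kappa^2,n\}/\ln n$. If $\kappa\le\sqrt n$, then $j=m$. Otherwise $j\le2\max\{1,m\sqrt n/\kappa\}$. Both cases give the first bound in (20).

*The second bound.* Take $M=C\sqrt{\ln\kappa}$ and $J=\min\{ms,\lfloor(8\varepsilon)^{-2}\rfloor\}$. For large $\kappa$ we have $1\le J\le\kappa^2$.

Draw $g_1,\dots,g_J$ independently from $\mathcal N(0,I/n)$. Use each function $\langle g_j,\cdot\rangle$ for $\lfloor ms/J\rfloor$ components, and set the remaining components to zero. Then $f=\lambda\langle\bar g,\cdot\rangle$, where $\bar g=\frac1J\sum_jg_j$ and $\lambda\ge1/2$.

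The instance is $M$-Lipschitz except on an event of probability at most $Je^{-(M-1)^2/2}\le10^{-4}$. Run the method in either case, with at most $mQ$ calls in total, and condition on its random seed.

A call reveals one linear functional of one $g_j$. Orthonormalize it against the earlier functionals of the same $g_j$. The new information, if any, is an independent $\mathcal N(0,1/n)$ variable. So the conditional mean of $\bar g$ is a martingale that starts at zero, and its increments have second moment at most $1/(nJ^2)$. Therefore
$$\mathbb E\langle\bar g,\hat x\rangle\ge-\frac{\sqrt{mQ/n}}J,\qquad\text{while}\qquad\mathbb E\|\bar g\|\ge\sqrt{\frac2{\pi J}}.$$

Suppose that $mQ\le nJ/4$. Then the gap $\langle\bar g,\hat x\rangle+\|\bar g\|$ has expectation at least $0.29/\sqrt J$. This gap is at most $2\|\bar g\|$, so by the Cauchy–Schwarz inequality the exceptional event contributes at most $0.02/\sqrt J$. Some admissible instance thus has expected error greater than $1/(8\sqrt J)\ge\varepsilon$, a contradiction. Hence $Q>nJ/(4m)$, which is the second bound in (20). ∎

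## D. Missing Proofs from Sections 3.2 and 4

### D.1 Proof of Corollary 1

For $x\in X$ we have $\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le M\|x-x^*\|$. So every point of $X$ is within $2M/\mu$ of $x^*$ and has error at most $2\kappa_\mu^2\varepsilon$.

Suppose that we know a point of $X$ within distance $R\ge\sqrt{\varepsilon/\mu}$ of $x^*$. Apply Theorem 1 with accuracy $\mu R^2/288$ on the intersection of $X$ with the ball of radius $R$ around this point. The parameter $\kappa$ of this run is $O(\kappa_\mu)$. With probability at least $3/4$, its output is within $R/6$ of $x^*$.

Repeat the run $O(\ln\kappa_\mu)$ times independently. Select an output that is within $R/3$ of more than half of the outputs, or any output if there is none. If more than half of the runs succeed, the selected point is within $R/2$ of $x^*$.

After $O(\ln\kappa_\mu)$ halvings we have $R<\sqrt{\varepsilon/\mu}$. By Hoeffding's inequality, the total failure probability can be made at most $1/(4\kappa_\mu^2)$. A last run with accuracy $\varepsilon/2$ then gives an $\varepsilon$-solution.

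For the lower bound, take a convex instance with Lipschitz constant $M/2$ on the ball of radius $R=\sqrt{\varepsilon/\mu}$ around the origin. Add to every component a known convex $\mu R$-Lipschitz function that equals $\mu\|x\|^2/2$ on the ball. The new instance is admissible because $\mu R\le M/2$. An $\varepsilon$-solution of it is a $\frac32\varepsilon$-solution of the original instance. Theorem 2 now applies with $\kappa=\frac23\kappa_\mu$. ∎

### D.2 Proof of Corollary 2

Keep $\alpha$ and $p_0$ from Algorithm 1. Put $a=c_0\sqrt\alpha$ and $N=\lceil\alpha/(ar)\rceil\ge1/r$. In iteration $k$, draw one uniform index $\xi$ and take an exact tangent $l$ of $f_\xi$ at $z_{k-1}$. Set
$$h_k=l-b_\xi,\qquad\phi_k=\bar b+h_k+|h_k|/3,\qquad p_k\propto p_{k-1}e^{-a\phi_k},\qquad z_k=z_{p_k}.$$
By (13), (9) and Lemma 2 with $h'=0$,
$$\psi_k-\psi_{k-1}\ge a\,\bar b(z_k)+a\,h_k(z_{k-1}).$$
Given the history, $\bar b(z_{k-1})+h_k(z_{k-1})$ has mean $f(z_{k-1})$. Also $|\bar b(z_N)-\bar b(z_0)|\le1$. Summation gives
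$$\mathbb E\psi_N\ge a\sum_k\mathbb Ef(z_{k-1})-a.$$
This implies (15) with $A_N=aN$ and with $x_N$ replaced by the average of $z_0,\dots,z_{N-1}$.

Inequalities (16) and (17) hold as before. Let the new anchors be exact tangents at a uniformly chosen $z_{k-1}$. Then (7) holds with $\delta=1/3$.

As in Section C.5, $O(\ln\kappa)$ phases with $r=\varepsilon/46$ give an $\varepsilon$-solution. Each phase makes $S+O(\kappa\sqrt{n\ln\kappa})$ calls. ∎
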